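# A short proof of the iteration bounds for a kernel-based interior-point method for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lesaja, Oganian, Williams, Iacob and Iqbal analyzed a feasible interior-point method for the monotone linear complementarity problem, based on the kernel function $\frac{t^2-1}{2}+2\ln(1+\frac1t)-2\ln 2$. For default step sizes and a suitably centered strictly feasible start, they obtained the iteration bounds $O(\sqrt n\log\frac n\varepsilon)$ for the short-step version and $O(n\log\frac n\varepsilon)$ for the long-step version. We give a short, self-contained proof of their explicit bound, with a slightly smaller constant and with the rounding of the number of outer iterations made explicit. It covers every update parameter $\theta\in(0,1)$ and every threshold $\tau\ge1$. The update of the barrier parameter is controlled by one tangent line of a concave function, and the inner iteration by one Taylor estimate. No result from the theory of eligible or self-regular kernel functions is used.

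**Keywords** Linear Complementarity Problem, Interior-Point Methods, Kernel Functions, Iteration Bounds

**AMS 2010 subject classifications** 90C33, 90C51

## 1. Introduction

Let $q\in\mathbf R^n$, and let $M\in\mathbf R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. The monotone Linear Complementarity Problem (LCP) asks for $x,s\in\mathbf R^n$ with

$$s=Mx+q,\qquad x,s\ge0,\qquad xs=0. \tag{1}$$

The matrix $M$ need not be symmetric. Products, quotients and square roots of vectors are taken componentwise, $e$ is the all-ones vector, and logarithms are natural.

Path-following Interior-Point Methods (IPMs) replace $xs=0$ by $xs=\mu e$ and drive $\mu$ to zero [4]. In kernel-based IPMs, a univariate function $\psi$ determines both the search direction and the measure of centrality. Peng, Roos and Terlaky [9, 10] developed this approach for self-regular kernel functions, and Bai, El Ghami and Roos [2] gave a simpler analysis for eligible kernel functions. The latter analysis was extended to $P_*(\kappa)$-LCPs, which include monotone LCPs, by Lesaja and Roos [6] and by El Ghami and Steihaug [3].

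Lesaja, Oganian, Williams, Iacob and Iqbal [5] introduced the kernel function

$$\psi(t)=\frac{t^2-1}{2}+2\ln\Bigl(1+\frac1t\Bigr)-2\ln2,\qquad t>0. \tag{2}$$

Their main result [5, (43)] bounds the total number $N$ of inner iterations of the associated IPM, which is recalled in Section 2. With default step sizes and the normalization $\mu^0=1$, it reads

$$N\le\frac{185}{\theta(1-\theta)}\bigl(\theta\sqrt n+\sqrt{2\tau}\bigr)^2\log\frac n\varepsilon. \tag{3}$$

Their proof checks that (2) is eligible and then imports two estimates from [6], both of which go back to [2]. Most of the difficulty lies in these two estimates, and we replace each by a direct argument.

- **Growth of the barrier function when $\mu$ is reduced.** The known proof solves a constrained maximization problem in $n$ variables. It uses the optimality conditions and a two-variable eligibility inequality to identify the maximizer. We observe instead that $\psi(\beta t)-\beta^2\psi(t)$ is concave in $t$ for $\beta\ge1$, and take its tangent at $t=1$.
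- **Decrease in an inner iteration.** The known proof integrates a differential inequality to get an implicit condition on the step size. It then finds the worst case of that condition over the smallest coordinate, compares the resulting step with the default step, and applies a separate lemma on convex functions with increasing second derivative. We observe instead that the default step stays in an orthant on which the Hessian is bounded by the reciprocal of that step. Taylor's theorem then gives the decrease.

Both observations come from the fact that $\psi''$ is decreasing.

Several ingredients are borrowed. The division into outer and inner iterations is standard. The use of exponential convexity, Lemma 3.1(iii), comes from [9, 10], and the default step size from [2]. The quadratic bounds in Lemma 3.1 appear in [5, Corollary 3.7] and are proved again here. Our Taylor estimate is the usual descent lemma for gradient methods [8]. A growth estimate of the same shape as (12) below is known for self-regular functions [9, 10], with an extra factor depending on the self-regularity constants. Recently, Ma, Végh and Vladu [7, Section 4] gave a simple analysis of a short-step IPM for LCPs. It concerns a different direction and a narrow neighborhood, and does not cover the method of [5].

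Section 2 describes the method, and Section 3 collects the facts needed about the kernel function. Section 4 proves the iteration bound, Theorem 4.4. Section 5 contains concluding remarks.

## 2. The barrier-based IPM

A pair $(x,s)$ is *strictly feasible* if $s=Mx+q$ and $x,s>0$. For such a pair and $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \delta=\frac12\|\nabla\Psi(v)\|.$$

With $D=\operatorname{diag}(\sqrt{x/s})$, the search direction is defined by

$$d_s=DMD\,d_x,\qquad d_x+d_s=-\nabla\Psi(v),\qquad \Delta x=\frac{x\,d_x}{v},\qquad \Delta s=\frac{s\,d_s}{v}. \tag{4}$$

This system has a unique solution because $u^T(I+DMD)u\ge\|u\|^2$ for all $u$. Monotonicity also gives $d_x^Td_s\ge0$, so

$$\|d_x\|^2+\|d_s\|^2\le\|d_x+d_s\|^2=4\delta^2. \tag{5}$$

Since $\Delta x=\sqrt\mu\,Dd_x$ and $\Delta s=\sqrt\mu\,D^{-1}d_s=M\Delta x$, every step preserves the equation $s=Mx+q$. A step of size $\alpha$ leads to

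$$x^+=\frac xv(v+\alpha d_x),\qquad s^+=\frac sv(v+\alpha d_s),\qquad v^+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}, \tag{6}$$

where the last formula applies when $x^+,s^+>0$.

> **Algorithm**
>
> *Input:* $\tau\ge1$, $\theta\in(0,1)$, $\varepsilon>0$, and a strictly feasible pair $(x^0,s^0)$ with $\Psi(v^0)\le\tau$ for $\mu^0=(x^0)^Ts^0/n$.
>
> Start from $(x,s,\mu)=(x^0,s^0,\mu^0)$. As long as $n\mu\ge\varepsilon$, perform the following *outer iteration*.
>
> 1. Replace $\mu$ by $(1-\theta)\mu$, and hence $v$ by $v/\sqrt{1-\theta}$.
> 2. As long as $\Psi(v)>\tau$, perform an *inner iteration*: solve (4), choose a step size $\alpha$, and replace $(x,s,v)$ by $(x^+,s^+,v^+)$.

We assume $\varepsilon\le n\mu^0$, since otherwise the Algorithm stops at once. The step sizes are specified in Section 3.2.

## 3. The kernel function and its properties

### 3.1. Elementary inequalities

The function (2) satisfies $\psi(1)=\psi'(1)=0$ and

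$$\psi'(t)=t-\frac{2}{t^2+t},\qquad \psi''(t)=1+\frac{2(1+2t)}{(t^2+t)^2}=1+\frac{2}{t^2(1+t)}+\frac{2}{t(1+t)^2}. \tag{7}$$

The last expression shows that $\psi''$ is decreasing, that $\psi''>1$, and that $\psi''(1)=\frac52$.

**Lemma 3.1**
The following inequalities hold:

(i) $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$ for $t>0$;

(ii) $0\le\psi'(t)\le\frac52(t-1)$ and $\psi(t)\le\frac54(t-1)^2$ for $t\ge1$;

(iii) $2\psi(\sqrt{ab})\le\psi(a)+\psi(b)$ for $a,b>0$.

*Proof*
Since $\psi''>1$, Taylor expansion at $1$ gives the first inequality in (i). Expansion at $t$ gives the second:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

For (ii), integrate $0<\psi''\le\frac52$ once and twice, starting from $1$. Part (iii) follows from $2ab\le a^2+b^2$ and $\bigl(1+\frac1{\sqrt{ab}}\bigr)^2\le\bigl(1+\frac1a\bigr)\bigl(1+\frac1b\bigr)$. □

### 3.2. The default step sizes

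On $(0,1]$ the derivative $\psi'$ increases from $-\infty$ to $0$. For $\delta>0$ we can therefore define $r\in(0,1)$ and $L$ by

$$\psi'(r)=-4\delta,\qquad L=\psi''(r). \tag{8}$$

In the notation of [5], $r=\rho(2\delta)$. Two default step sizes occur in [5], the first in the analysis and the second in the implementation:

$$\tilde\alpha=\frac1L,\qquad \hat\alpha=\frac1{1+4(1+4\delta)^2}. \tag{9}$$

Our proof covers both, and every step size between them.

## 4. Analysis of the algorithm

**Step 1:** *Bound the barrier function after the update of $\mu$.*

**Lemma 4.1**
Let $\Psi(v)\le\tau$ and $\beta=1/\sqrt{1-\theta}$. Then

$$(1-\theta)\Psi(\beta v)\le\Psi(v)+\tfrac54n\theta^2+\tfrac52\theta\sqrt{2n\tau}\le\tfrac54\bigl(\theta\sqrt n+\sqrt{2\tau}\bigr)^2. \tag{10}$$

*Proof*
The function $t\mapsto\psi(\beta t)-\beta^2\psi(t)$ has second derivative $\beta^2\bigl(\psi''(\beta t)-\psi''(t)\bigr)\le0$. Hence it lies below its tangent at $t=1$:

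$$\psi(\beta t)-\beta^2\psi(t)\le\psi(\beta)+\beta\psi'(\beta)(t-1). \tag{11}$$

By Lemma 3.1(i), $e^T(v-e)\le\sqrt n\,\|v-e\|\le\sqrt{2n\tau}$. Since $\psi'(\beta)\ge0$, summing (11) over $t=v_1,\dots,v_n$ gives

$$\Psi(\beta v)\le\beta^2\Psi(v)+n\psi(\beta)+\beta\psi'(\beta)\sqrt{2n\tau}. \tag{12}$$

Now $\beta-1=\beta(1-\sqrt{1-\theta})\le\beta\theta$, so Lemma 3.1(ii) yields $\psi(\beta)\le\frac54\beta^2\theta^2$ and $\psi'(\beta)\le\frac52\beta\theta$. Dividing (12) by $\beta^2$ proves the first inequality in (10). The second follows by expanding the square. □

**Step 2:** *Bound the barrier function after an inner iteration.*

**Lemma 4.2**
Let $(x,s)$ be strictly feasible, $\delta>0$, and $0<\alpha\le1/L$. Then $(x^+,s^+)$ is strictly feasible and

$$\Psi(v^+)\le\Psi(v)-\alpha\delta^2(2-L\alpha). \tag{13}$$

*Proof*
For each $i$ we have $\psi'(v_i)\ge-2\delta>\psi'(r)$, so $v_i>r$. Since $\psi''\le L$ on $[r,\infty)$,

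$$2\delta\le\psi'(v_i)-\psi'(r)\le L(v_i-r).$$

Let $d$ be $d_x$ or $d_s$. By (5), $\alpha|d_i|\le2\delta/L\le v_i-r$. Thus the segment from $v$ to $v+\alpha d$ lies in $[r,\infty)^n$. This gives $x^+,s^+>0$ by (6), and Taylor's theorem gives

$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\tfrac12L\alpha^2\|d\|^2.$$

Average this inequality over $d=d_x$ and $d=d_s$. By (4)–(6) and Lemma 3.1(iii),

$$\Psi(v^+)\le\tfrac12\bigl(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\bigr)\le\Psi(v)-2\alpha\delta^2+L\alpha^2\delta^2. \qquad\square$$

**Step 3:** *Insert the default step sizes.*

**Lemma 4.3**
If $\Psi(v)>1$, then $\hat\alpha<\tilde\alpha$, and every step size $\alpha\in[\hat\alpha,\tilde\alpha]$ decreases $\Psi$ by more than $\frac1{70}$.

*Proof*
Lemma 3.1(i) gives $1<\Psi(v)\le2\delta^2$, and in particular $\delta>\frac23$. Hence $\psi'(r)=-4\delta<-\frac{13}6=\psi'(\frac12)$, so $r<\frac12$. By (7) and (8) we have $2/(r^2+r)=4\delta+r$, and therefore

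$$L=1+\bigl(\tfrac12+r\bigr)(4\delta+r)^2<1+\bigl(4\delta+\tfrac12\bigr)^2.$$

Comparison with (9) shows that $\hat\alpha<\tilde\alpha$. Moreover,

$$L<2\delta^2+(5\delta)^2=27\delta^2,\qquad \frac1{\hat\alpha}<2\delta^2+4\bigl(\tfrac32\delta+4\delta\bigr)^2=123\delta^2.$$

The function $\alpha\mapsto\alpha\delta^2(2-L\alpha)$ increases on $[0,1/L]$. By (13), the decrease of $\Psi$ is at least the value of this function at $1/(123\delta^2)$, which exceeds $\frac1{123}\bigl(2-\frac{27}{123}\bigr)>\frac1{70}$. □

**Step 4:** *Count the iterations.*

**Theorem 4.4**
Apply the Algorithm to a monotone LCP, with $\tau\ge1$, $0<\theta<1$, $0<\varepsilon\le n\mu^0$, and a strictly feasible starting pair satisfying $\Psi(v^0)\le\tau$. In each inner iteration take any $\alpha\in[\hat\alpha,\tilde\alpha]$. Then all iterates are strictly feasible, and the Algorithm stops after

$$N\le\frac{175}{\theta(1-\theta)}\bigl(\theta\sqrt n+\sqrt{2\tau}\bigr)^2\max\Bigl\{\log\frac{n\mu^0}{\varepsilon},\ \theta\Bigr\} \tag{14}$$

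inner iterations. At termination $n\mu<\varepsilon$, $\Psi(v)\le\tau$, and $x^Ts<\bigl(1+\sqrt{2\tau/n}\bigr)^2\varepsilon$.

*Proof*
By Lemmas 4.2 and 4.3, each inner iteration preserves strict feasibility and decreases the nonnegative function $\Psi$ by more than $\frac1{70}$. Thus every inner loop ends, and every outer iteration begins with $\Psi(v)\le\tau$. By Lemma 4.1, an outer iteration contains at most

$$70\cdot\frac{5}{4(1-\theta)}\bigl(\theta\sqrt n+\sqrt{2\tau}\bigr)^2$$

inner iterations.

Put $\Lambda=\log(n\mu^0/\varepsilon)$. The $k$-th outer iteration takes place only if $(1-\theta)^{k-1}n\mu^0\ge\varepsilon$, which implies $(k-1)\theta\le\Lambda$. So the number $K$ of outer iterations satisfies

$$K\le1+\frac\Lambda\theta\le\frac2\theta\max\{\Lambda,\theta\}. \tag{15}$$

Multiplying the two bounds gives (14). At termination $n\mu<\varepsilon$ and $\Psi(v)\le\tau$. The last claim follows from $x^Ts=\mu\|v\|^2$ and $\|v\|\le\|e\|+\|v-e\|\le\sqrt n+\sqrt{2\tau}$. □

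For $\mu^0=1$ and $\log\frac n\varepsilon\ge\theta$, inequality (14) is (3) with $175$ in place of $185$. This includes every $\varepsilon\le n/3$. If $0\le\log\frac n\varepsilon<\theta$, there is a single outer iteration, and the maximum in (14) accounts for rounding. Some rounding must also be understood in (3). Indeed, for $x^0=s^0=e$ and $\varepsilon=n$ its right-hand side is zero, although inner iterations occur when $\theta$ is close to $1$.

Let $\mu^0=1$ and $\varepsilon\le n/3$, and keep $\theta$ bounded away from $1$. Substitution into (14) gives the two complexity bounds of [5].

*Short-step method.* For $\tau=\Theta(1)$ and $\theta=\Theta(1/\sqrt n)$,

$$N=O\Bigl(\sqrt n\log\frac n\varepsilon\Bigr).$$

*Long-step method.* For $\tau=\Theta(n)$ and $\theta=\Theta(1)$,

$$N=O\Bigl(n\log\frac n\varepsilon\Bigr).$$

The next two remarks are by-products and are not needed for the theorem.

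**Remark 4.5**
The factor $1/\theta$ can be removed from the count of inner iterations. Put $B=\tau+\frac52\sqrt{2n\tau}+\frac54n\theta$. By the first inequality in (10), an update of $\mu$ increases $\Psi$ by at most $\theta B/(1-\theta)$. Adding all changes of $\Psi$ over the run gives $N/70\le\tau+K\theta B/(1-\theta)$. By (15) and $\tau\le B$, the assumptions of Theorem 4.4 therefore imply

$$N\le\frac{70\,B}{1-\theta}\Bigl(1+\log\frac{n\mu^0}\varepsilon\Bigr).$$

For $\tau=\Theta(1)$, the short-step bound on $N$ thus holds for every $\theta\le1/(2\sqrt n)$, however small.

**Remark 4.6**
The simplification is not tied to formula (2). Let $\psi$ be twice differentiable on $(0,\infty)$ and tend to infinity at both ends, with $\psi(1)=\psi'(1)=0$ and with $\psi''$ positive and nonincreasing. Then (11) holds with the same proof. Let $u\ge1$ solve $\psi(u)=\tau/n$. If $\Psi(v)\le\tau$, Jensen's inequality gives $e^Tv\le nu$. Summing (11), and using $\psi''\le\psi''(1)$ on $[1,\infty)$, we obtain

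$$\Psi(\beta v)\le n\bigl(\beta^2\psi(u)+\psi(\beta)+\beta\psi'(\beta)(u-1)\bigr)\le\frac n2\psi''(1)(\beta u-1)^2.$$

The last expression is the general quadratic growth bound quoted in [5, (41)]. If $\psi$ also satisfies Lemma 3.1(iii), the proof of Lemma 4.2 applies unchanged. It gives the general decrease $\tilde\alpha\delta^2$ for monotone LCPs quoted in [5, (29)].

## 5. Concluding remarks

We have proved the iteration bound of [5] for the same algorithm, parameter range and default step sizes, using only elementary calculus and the monotonicity of $M$. As in [5], the bound does not cover the heuristic step to the boundary used in the experiments there.

By Remark 4.6, the two main estimates need only a nonincreasing second derivative and exponential convexity of the kernel function. The eligibility conditions (EKF-c) and (EKF-d) of [5] play no role in them. The longer chain of lemmas is also used for semidefinite complementarity problems; see, for example, [1, Theorem 3 and Lemmas 4–10]. It would be useful to know whether it can be shortened there in the same way.
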